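# Fair regression under localized demographic parity without randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

Localized demographic parity prescribes the predictive CDF of every sensitive group at $M$ thresholds. Its known guarantees need either a score without atoms or random noise at prediction time. We determine how far they extend when neither is available. Each group consists of $L$ feature profiles with generic masses, identical profiles receive identical predictions, and the constraints must hold within $\delta$. The answer is governed by $\tau=M\log(1/\delta)/L$. For fixed $M$, the best deterministic predictor is asymptotically as accurate as the best *randomized* fair predictor that is forced to use $\tau$ nats of entropy per profile, with one entropy constraint for each partition of the score bins. Beyond a critical value of $\tau$, no deterministic predictor is fair. For many thresholds, we find the exact asymptotics of the excess risk, which is of order $(e^\tau-1)^2/M^2$. Finally, the $N^{-1/2}$ guarantees for calibration on $N$ unlabeled points survive without randomization up to $N\asymp(L/\log L)^4$, and no further.

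## 1. Introduction

Insurance tariffs, scorecards and pay scales assign a value to each of finitely many profiles. Two people with the same profile expect the same value. A fairness correction for such a system should therefore be deterministic, although the score being corrected is purely atomic.

Charpentier et al. (2026) introduced $(\boldsymbol\ell,\mathcal Z)$-fairness, a localized form of demographic parity (DP). In each group, a fraction $\ell_m$ of the predictions must lie at or below $z_m$. They characterize the optimal predictor for non-atomic scores. For fixed thresholds and grid, they bound the violation and the calibration part of the excess penalized risk by $O(N^{-1/2})$. Atoms are handled by *dithering*, that is, by adding noise to the score. We ask what remains of these results without that noise.

**Related work.** Randomization can strictly improve fair classifiers (Agarwal & Deshpande, 2022), and it is used in optimal post-processing (Xian et al., 2023). Cotter et al. (2019) derandomize constrained classifiers, with errors governed by the masses of the atoms. Noarov & Roth (2026) overcome atoms for multicalibration. We study tolerances far below the mass of one atom, where fairness becomes a number partitioning problem with costs.

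The best precision for random two-way partitioning is known (Karmarkar et al., 1986; Borgs et al., 2001), also under a cardinality constraint (Borgs et al., 2004). For $q$ equal parts, Bauke et al. (2003) derived the exponent $\log q/(q-1)$ from the expected number of solutions. With costs, Lueker (1982), Goldberg & Marchetti-Spaccamela (1984), Dyer & Frieze (1989, 1992) and Borst et al. (2020) bound the order of integrality gaps in random programs. We borrow two ideas from that line of work: counting cheap changes to a fractional optimum, and repairing constraints by repeated subset-sum trials. To our knowledge, the limiting cost as a function of precision (Theorems 2.2 and 4.1) is new in both literatures.

**Our framework.** We keep the constraints, predictor class and performance criteria of Charpentier et al. We replace their non-atomicity assumption by a model with $L$ generic atoms, and measure the accuracy lost by forbidding randomization.

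**Why not a very small dither?** The post-processing map jumps at each threshold. However small the noise, the profile that straddles the level $\ell_m$ is sent to one side of $z_m$ by lottery. Assigning it wholly to one side leaves a violation of order $1/L$. To do better, a deterministic predictor must exchange profiles across thresholds until their masses add up correctly.

**Contributions.** We obtain three results.

1. For fixed $M$, we identify the limiting risk of the best deterministic predictor and the best attainable precision (Section 2).
2. We find the largest sample size at which both $N^{-1/2}$ guarantees can be kept, and give an algorithm that reaches it (Section 3).
3. We compute the exact asymptotic loss when the number of thresholds grows (Section 4).

## 2. Statistical setting

**Data and risk.** The sensitive attribute $S$ lies in a finite set $\mathcal S$, with fixed probabilities $\pi_s>0$, and $|Y|\le A$. Write $\mathbb P_s=\mathbb P(\cdot\mid S=s)$, $f^\star(x,s)=\mathbb E[Y\mid X=x,S=s]$ and $R(f)=\mathbb E[(Y-f(X,S))^2]$.

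**Atoms.** Let $W$ have mean one and a density bounded above and away from zero on its support $[w_-,w_+]\subset(0,\infty)$. Let $Q_s:[0,1]\to[-A,A]$ be $C^1$ with $Q_s'>0$.

**Assumption 2.1 (Generic atoms).** In group $s$, the feature takes $L$ values $i\in[L]$, called profiles, and
$$f^\star(i,s)=Q_s(u_{s,i}),\qquad \mathbb P_s(X=i)=\frac{W_{s,i}}{\sum_jW_{s,j}}.$$
Here $u_{s,1}<\dots<u_{s,L}$ is an ordered uniform sample from $[0,1]$. The $W_{s,i}$ are i.i.d. copies of $W$, independent of the $u_{s,i}$.

The population is drawn once, and predictors may depend on all of it. "With high probability" (w.h.p.) refers to this draw, and to the sample when there is one, as $L\to\infty$.

**Predictor classes and discretization.** Let $\mathcal Y_K$ be the regular $K$-point grid of $[-A,A]$, and let $\mathcal F_K$ be the class of deterministic predictors with values in $\mathcal Y_K$. Thresholds $z_1<\dots<z_M$ cut the grid into bins $\mathcal Y_K\cap(z_j,z_{j+1}]$ for $j=0,\dots,M$, where $z_0=-\infty$ and $z_{M+1}=\infty$. We assume that no bin is empty. Let $\Pi_j(y)$ be a point of bin $j$ nearest to $y$, and set $c_j(y)=(y-\Pi_j(y))^2$.

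### 2.1 Deterministic $(\boldsymbol\ell,\mathcal Z)$-fair predictor

**Constraints and penalized risk.** For levels $0<\ell_1<\dots<\ell_M<1$, the violation and the Lagrangian are
$$\mathcal U(f)=\max_{s,m}|\mathbb P_s(f\le z_m)-\ell_m|,\qquad \mathcal R_\lambda(f)=R(f)+\sum_{s,m}\lambda_{s,m}\big(\mathbb P_s(f\le z_m)-\ell_m\big).$$
We call $f$ *$\delta$-fair* if $\mathcal U(f)\le\delta$. Let $\lambda^\star$ maximize $\min_{\mathcal F_K}\mathcal R_\lambda$. The excess penalized risk and the *price of determinism* are
$$\mathcal E(f)=\mathcal R_{\lambda^\star}(f)-\min_{\mathcal F_K}\mathcal R_{\lambda^\star},\qquad \mathrm{Price}(\delta)=\min\{\mathcal E(f):f\in\mathcal F_K,\ \mathcal U(f)\le\delta\}.$$

Let $R^{\rm rand}$ be the least risk of an exactly fair randomized predictor with values in $\mathcal Y_K$. By Lemma A.1, $\mathcal E(f)$ is within $4A^2M\delta$ of $R(f)-R^{\rm rand}$ for every $\delta$-fair $f$. Theorems 2.2 and 4.1 therefore also hold for the ordinary excess risk.

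**Entropy-constrained form.** Let $U$ be uniform on $[0,1]$ and independent of $W$. A *rule* is a random bin $B\in\{0,\dots,M\}$, specified by its conditional law given $(U,W)$. It is *admissible* if $\mathbb E[W\mathbf 1\{B<m\}]=\ell_m$ for all $m$.

For a partition $\mathcal P$ of $\{0,\dots,M\}$, let $\mathcal P(B)$ be the class containing $B$. With $H$ the Shannon entropy in nats, define
$$\mathsf H(B)=\min_{\mathcal P:\,|\mathcal P|\ge2}\ \frac{M}{|\mathcal P|-1}\,H\big(\mathcal P(B)\mid U,W\big),\qquad \tau^\star=\sup_{B\text{ admissible}}\mathsf H(B),$$
$$\Gamma_s(\tau)=\inf\big\{\mathbb E[W\,c_B(Q_s(U))]:B\text{ admissible},\ \mathsf H(B)\ge\tau\big\}.$$
This is a convex program. Keeping only the partition into singletons would give an entropy-constrained transport problem in the spirit of Cuturi (2013). Minima over partitions with the same normalization appear in secret key agreement (Csiszár & Narayan, 2004).

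**Theorem 2.2 (Optimal deterministic predictor).** Under Assumption 2.1, fix $K$, $\boldsymbol\ell$ and $\mathcal Z$, and let $M\log(1/\delta)/L\to\tau\in(0,\infty)$.

(i) If $\tau<\tau^\star$, then in probability
$$\mathrm{Price}(\delta)\ \longrightarrow\ \sum_s\pi_s\big(\Gamma_s(\tau)-\Gamma_s(0)\big)>0.$$

(ii) If $\tau>\tau^\star$, then w.h.p. no $f\in\mathcal F_K$ is $\delta$-fair.

Forbidding randomness thus costs as much as requiring a prescribed amount of it. The reason is that meeting one constraint takes about $1/\delta$ candidate assignments. Merging bins according to $\mathcal P$ leaves $|\mathcal P|-1$ constraints, so the merged assignments must still number about $\delta^{-(|\mathcal P|-1)}$. The theorem shows that these counting conditions are the only obstructions.

**Corollary 2.3 (Best attainable precision).** We have $\min_{f\in\mathcal F_K}\mathcal U(f)=\exp\big(-(\tau^\star+o_{\mathbb P}(1))L/M\big)$. If $\ell_m=m/(M+1)$, then $\tau^\star=\log(M+1)$.

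For equal bins, this proves the exponent of Bauke et al. (2003) in our model with continuous weights. For unequal bins, total entropy can give the wrong answer. Take $\boldsymbol\ell=(\ell_1,1/2)$ and let $\ell_1\to0$. The admissible rule independent of $(U,W)$ has entropy at least $\log 2$. Yet every admissible rule has $\mathbb P(B=0)\le\ell_1/w_-$, so the partition $\{0\},\{1,2\}$ forces $\tau^\star\to0$.

## 3. Data-driven algorithm

**Setup.** Fix $K$, $\boldsymbol\ell$ and $\mathcal Z$. To isolate the calibration error, suppose that $f^\star$ is given and that the masses are seen through $N$ unlabeled observations. The bounds of Charpentier et al. (2026, Theorems 3.1 and 3.3) then take the form
$$\mathcal U(\hat f)=O_{\mathbb P}(N^{-1/2}),\qquad\mathcal E(\hat f)=O_{\mathbb P}(N^{-1/2}).\tag{1}$$
We consider $N/L^2\to\infty$, so that the required violation is smaller than one atom.

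**Calibrated predictor.** Let $r=\lceil2\log L\rceil$. In each group $s$, proceed as follows.

1. For each $m$, find the first $\hat\imath_m$ with $\hat{\mathbb P}_s(X\le\hat\imath_m)\ge\ell_m$.
2. Among the sets $I$ with $[\hat\imath_m-r-1]\subseteq I\subseteq[\hat\imath_m+r+1]$, choose $\hat I_m$ to minimize $|\hat{\mathbb P}_s(X\in I)-\ell_m|$.
3. Predict $\hat f(i,s)=\Pi_j(f^\star(i,s))$, where $j=\#\{m:i\notin\hat I_m\}$.

Step 2 examines polynomially many sets in $L$.

### 3.1 Theoretical study

**Theorem 3.1 (Range of the $N^{-1/2}$ guarantees).** Suppose that Assumption 2.1 holds and $N/L^2\to\infty$.

(i) No sequence in $\mathcal F_K$ that is nondecreasing in $f^\star$ within each group has $\mathcal U=O_{\mathbb P}(N^{-1/2})$.

(ii) If $N=O((L/\log L)^4)$, the predictor above satisfies (1).

(iii) If $N/(L/\log L)^4\to\infty$, no sequence in $\mathcal F_K$ satisfies (1), even with knowledge of the population.

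Part (i) covers the estimator of Charpentier et al. with dithering switched off. Reordering $O(\log L)$ profiles per threshold extends the range from $L^2$ to almost $L^4$. Parts (ii) and (iii) adapt the knapsack arguments of Lueker (1982) and Goldberg & Marchetti-Spaccamela (1984).

## 4. Particular setting: many thresholds

We now let the constraints approach full distribution matching. Take $\ell_m=m/(M+1)$ and $z_m=T(\ell_m)$, where $T:[0,1]\to[-A,A]$ is a $C^1$ bijection with $T'>0$.

**The limiting curve.** Let $V$ be uniform on $[-\frac12,\frac12]$ and independent of $W$. For $\beta>0$, set
$$\Lambda(\beta)=\mathbb E\log\sum_{j\in\mathbb Z}e^{-\beta W(j^2-2jV)}.$$
Define $\Phi$ parametrically by
$$\tau=\Lambda(\beta)-\beta\Lambda'(\beta),\qquad\Phi(\tau)=-\Lambda'(\beta).\tag{2}$$
If $V$ is rounded to an integer $B$ with probabilities proportional to $e^{-\beta W(j-V)^2}$, then $\tau=H(B\mid V,W)$ and $\Phi(\tau)=\mathbb E[W((B-V)^2-V^2)]$.

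**Theorem 4.1 (Exact price for many thresholds).** Suppose that Assumption 2.1 holds and that each set $\{Q_s=T\}$ has measure zero. Let $M\to\infty$ with $K/M\to\infty$ and $M\le L^{1-\zeta}$ for a fixed $\zeta>0$. If $M\log(1/\delta)/L\to\tau\in(0,\infty)$, then in probability
$$M^2\,\mathrm{Price}(\delta)\ \longrightarrow\ \Phi(\tau)\sum_s\pi_s\int_0^1Q_s'(u)T'(u)\,du.$$

**Proposition 4.2.** Equation (2) defines a continuous increasing function on $(0,\infty)$, and
$$\Phi(\tau)\sim\frac{3\tau^2}{\pi^2\,\mathbb E[1/W]}\quad(\tau\to0),\qquad \Phi(\tau)\sim\frac{e^{2\tau+\mathbb E\log W}}{2\pi e}\quad(\tau\to\infty).$$

Up to constants independent of $\tau$, the price is therefore
$$\left(\frac{\delta^{-M/L}-1}{M}\right)^2.$$
Adding thresholds barely changes it while $M$ is a small multiple of $L/\log(1/\delta)$. For larger multiples it grows exponentially in $M$. By comparison, the risk bound of Charpentier et al. is linear in $M$.

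## 5. Overall conclusion

On generic atoms, localized DP can be enforced deterministically at a precision much finer than one profile, at a cost given by an entropy-constrained transport problem. The results are asymptotic and concern random populations. The predictors in Theorems 2.2 and 4.1 use the true masses and come from existence proofs. We have not treated the price at $\tau=\tau^\star$, the range $M=L^{1-o(1)}$, or the $\mathcal Z$-DP variant with free levels.

## Impact Statement

Avoiding a lottery has a cost for individuals too. Very precise deterministic parity reverses the order of some profiles for purely arithmetic reasons. Those who set audit tolerances should weigh this against the small disparity that is removed.

---

# Supplementary Materials

**Appendix overview.** Appendix A proves a formula for $\mathcal E$, a lemma for the lower bounds and a rounding result for the upper bounds. Appendix B proves the main results in their order of appearance.

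**Notation.** The problem separates over groups, so we fix one group, drop $s$ and take $\pi_s=1$. Write $q_i=Q(u_i)$, $\overline W=\sum_iW_i$ and $p_i=W_i/\overline W$. Set $\nu_j=\ell_{j+1}-\ell_j$, with $\ell_0=0$ and $\ell_{M+1}=1$. All norms are sup norms. The positive constants $c,C$ may change from line to line.

A *labeling* $b\in\{0,\dots,M\}^L$ records the bin of each profile. We identify it with the best predictor using these bins, $i\mapsto\Pi_{b_i}(q_i)$. With $a(j)=(\mathbf 1\{j<m\})_{m\le M}$, it is $\delta$-fair exactly when $\|\sum_ip_ia(b_i)-\boldsymbol\ell\|\le\delta$. The vectors $a(0),\dots,a(M)$ are affinely independent.

## A. Auxiliary results

Let $g_m=c_{m-1}-c_m$. Define the *pivot* $i_m$ as the first $i$ with $p_1+\dots+p_i\ge\ell_m$.

**Lemma A.1.** If $\max_ip_i<\min_j\nu_j$, then almost surely $\lambda_m^\star=-g_m(q_{i_m})$ and $\min\mathcal R_{\lambda^\star}=R^{\rm rand}$. Moreover $\mathcal E=\sum_m\mathcal E_m$, where
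$$\mathcal E_m(b)=\sum_{i\in D_m}p_i\,|g_m(q_i)-g_m(q_{i_m})|,\qquad D_m=\{i:b_i<m\}\,\triangle\,[i_m].\tag{3}$$

*Proof.* The function $g_m$ is Lipschitz, and $g_m'=2(\Pi_m-\Pi_{m-1})\ge4A/(K-1)$ almost everywhere. Since $c_j=c_M+\sum_{m>j}g_m$, up to terms independent of $b$ we have
$$\mathcal R_\lambda(b)=\sum_m\ \sum_{i:b_i<m}p_i\big(g_m(q_i)+\lambda_m\big).$$
For the stated $\lambda$, the $m$-th sum is minimized by $[i_m]$ and by $[i_m-1]$. These sets are nested in $m$, which gives (3).

Now split each pivot at random between bins $m-1$ and $m$ so as to meet $\ell_m$. This predictor is exactly fair and minimizes $\mathcal R_\lambda$. It is therefore primal optimal, and $\lambda$ is dual optimal. Almost surely every split is proper, so complementary slackness determines $\lambda^\star$ uniquely. ∎

**Lemma A.2.** Cut $[w_-,w_+]$ into at most $L^2$ equal intervals. Let $\mathcal G$ be the $\sigma$-field generated by the $u_i$ and the intervals containing the $W_i$. Suppose that $2\delta<1/L\le\min_j\nu_j$. For every partition $\mathcal P$ and every map $\bar b:[L]\to\mathcal P$,
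$$\mathbb P\big(\bar b=\mathcal P\circ b\text{ for some $\delta$-fair }b\ \big|\ \mathcal G\big)\le(CL^5\delta)^{|\mathcal P|-1}.$$

*Proof.* For a class $G$, let $W_G$ be the total weight that $\bar b$ sends to $G$, and let $\nu_G=\sum_{j\in G}\nu_j$. The event requires every class to be used and $|W_G/\overline W-\nu_G|\le2L\delta$. Fix a class $G_0$. Then $|W_G\nu_{G_0}-W_{G_0}\nu_G|\le2w_+L^2\delta$.

Given $W_{G_0}$, every other $W_G$ must thus lie in an interval of length at most $4w_+L^3\delta$. Given $\mathcal G$, the $W_G$ are independent with densities at most $CL^2$. ∎

**Proposition A.3 (Rounding).** Fix $k$ levels $\boldsymbol\ell$, an admissible rule $B$ (with $M=k$), and continuous functions $\psi_0,\dots,\psi_k$ on $[0,1]$. Let $0<\tau<\mathsf H(B)$ and $\gamma>\mathbb E[W\psi_B(U)]$. There is $\theta>0$ such that the following holds for every $D>0$, uniformly over $\mu\in[0,1]^k$ and $t\in\mathbb R^k$ with
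$$\|t+n\mu-n\boldsymbol\ell\|\le\theta n.\tag{4}$$
If $W_1,\dots,W_n$ are i.i.d. copies of $W$, then with probability $1-O(n^{-D})$ some labeling $b$ satisfies
$$\Big\|\sum_iW_i\big(a(b_i)-\mu\big)-t\Big\|\le e^{-\tau n/k},\qquad\frac1n\sum_iW_i\psi_{b_i}(i/n)\le\gamma.$$

*Proof.* Put $\epsilon=e^{-\tau n/k}$. Choose $\rho>0$, with $1/\rho$ an integer, so small that
$$(1-\rho)\mathsf H(B)>\tau,\qquad(1-\rho)\mathbb E[W\psi_B(U)]+\rho w_+\max_j\|\psi_j\|<\gamma.$$
Set $\theta=\rho w_-\min_j\nu_j/20$. Divide the items into three sets.

- The last $k+1$ items are *anchors*, with labels $0,\dots,k$.
- The other multiples of $1/\rho$ form the *reserve*. We give $\rho\nu_jn+O(1)$ of them the default label $j$.
- The remaining items form the *core*.

**Step 1: a large family of cheap labelings.** Cut $[0,1]\times[w_-,w_+]$ into a fixed number of small equal rectangles. The *type* $\sigma$ of a core item is the rectangle containing $(i/n,W_i)$. Condition on the types. The core weights remain independent with bounded densities.

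Let $n_\sigma$ count the core items of type $\sigma$. Choose integers $n_{\sigma,j}\ge0$ that sum to $n_\sigma$ and lie within one of $n_\sigma\mathbb P(B=j\mid(U,W)\in\sigma)$. Let $\mathcal C$ be the set of core labelings with these counts, and write $\Sigma(b)=\sum_{i\in\rm core}W_ia(b_i)$.

By Hoeffding's inequality, each $n_\sigma/n$ is within any fixed margin of $(1-\rho)\mathbb P((U,W)\in\sigma)$, except with probability $O(e^{-cn})$. If the rectangles and the margin are small enough, then for large $n$:

(a) Every $b\in\mathcal C$ has $\|\Sigma(b)-(1-\rho)n\boldsymbol\ell\|\le\theta n$.

(b) Every extension of $b\in\mathcal C$ to all items meets the cost bound $\gamma$.

(c) If $b$ is uniform on $\mathcal C$, then for every $\mathcal P$ the map $\mathcal P\circ b$ is uniform on a set of size at least $\epsilon^{-(|\mathcal P|-1)}$.

For (c), uniformity follows by permuting items within types. By Stirling's formula, the logarithm of the size, divided by $n$, is as close as we wish to $(1-\rho)H(\mathcal P(B)\mid\sigma)$. Conditioning on $(U,W)$ can only lower the entropy. So for $|\mathcal P|\ge2$ this quantity exceeds $\tau(|\mathcal P|-1)/k$.

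**Step 2: the sums occupy a polynomially large volume.** Draw $b,b'$ independently and uniformly from $\mathcal C$. Form the graph on $\{0,\dots,k\}$ with an edge $\{b_i,b_i'\}$ for each core item. Let $\mathcal P$ be its partition into connected components. Then $\mathcal P\circ b=\mathcal P\circ b'$, so by (c) a given $\mathcal P$ arises with probability at most $\epsilon^{|\mathcal P|-1}$.

A spanning forest provides $k+1-|\mathcal P|$ distinct items whose vectors $a(b_i)-a(b_i')$ are linearly independent. Integrating over their weights shows that $\|\Sigma(b)-\Sigma(b')\|\le\epsilon$ has conditional probability at most $C\epsilon^{k+1-|\mathcal P|}$. Summing over $\mathcal P$ gives
$$\mathbb P\big(\|\Sigma(b)-\Sigma(b')\|\le\epsilon\big)\le C\epsilon^k.$$
By Markov's inequality, the same probability given the weights is at most $n^D\epsilon^k$, outside an event of probability $O(n^{-D})$.

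Tile $\mathbb R^k$ by cubes of side $\epsilon$. By Cauchy–Schwarz, $\Sigma(\mathcal C)$ then meets at least $n^{-D}\epsilon^{-k}$ cubes. Their union has volume at least $n^{-D}$ and diameter $O(n)$. Hence it meets some unit cube $x_0+[0,1]^k$ in a set $\mathcal A$ of volume $v\ge n^{-D-k-1}$. Every point of $\mathcal A$ is within $\epsilon$ of $\Sigma(\mathcal C)$. From now on, fix core weights for which Steps 1 and 2 succeed.

**Step 3: steering towards a fixed point.** Fix $y$ in the box $\mathcal B=(1-\rho)n\boldsymbol\ell+[-2\theta n,2\theta n]^k$. By (a), $\|y-x_0\|\le3\theta n+2$. Fix an integer $r\ge2(D+k+1)$ with $[r-w_+-1,r+w_+]\subset(rw_-,rw_+)$. This is possible because $w_-<1<w_+$.

Moving a reserve item from label $m$ to $m-1$ adds its weight to coordinate $m$ of $\sum_iW_ia(b_i)$. The opposite move subtracts its weight. No other coordinate changes.

Split the reserve items of each label into three nearly equal pools, for downward moves, upward moves and trials. Each pool weighs at least $5\theta n$. Moving items from the first two pools one at a time produces a change $\Delta$ with $\|y-x_0-\Delta-r\mathbf 1\|\le w_+$. Thus
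$$\mathcal T=y-\Delta-\mathcal A\ \subset\ [r-w_+-1,r+w_+]^k.$$
The set $\mathcal T$ has volume $v$ and is independent of the trial pools.

**Step 4: hitting $\mathcal T$.** A trial takes, for each $m\in[k]$, $r$ batches of $\lceil\sqrt n\rceil$ trial items with label $m$. A *selection* picks one item from each batch and moves it down by one label. Let $F$ be the fraction of selections whose change lies in $\mathcal T$. A sum of $r$ weights has density bounded below on $[r-w_+-1,r+w_+]$, so $\mathbb EF\ge cv$.

Suppose that two selections differ for every $m$. Each of their $2k$ sums then contains a weight that occurs in none of the others. Their joint density is bounded, so both succeed with probability at most $Cv^2$. The remaining pairs form a fraction at most $kn^{-r/2}\le kv$, and each succeeds with probability at most $Cv$. Therefore $\mathbb EF^2\le Cv^2$, and $\mathbb P(F>0)\ge c$.

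There is room for $c\sqrt n$ independent trials. Let $\mathcal A^+$ be the union of the translates of $\mathcal A$ by all changes that reserve moves can produce. We have shown that $\mathbb P(y\notin\mathcal A^+)\le e^{-c\sqrt n}$. By Fubini's theorem,
$$\mathbb E\,\mathrm{vol}(\mathcal B\setminus\mathcal A^+)\le Cn^ke^{-c\sqrt n}.$$

**Step 5: the actual target.** Let $b^0$ denote the default and anchor labels. It suffices to show that $\mathcal A^+$ contains
$$y^\star=t+\mu\sum_iW_i-\sum_{i\notin\rm core}W_ia(b_i^0).$$
Unconditionally, (4) and Hoeffding's inequality give $\mathbb P(y^\star\notin\mathcal B)=O(e^{-cn})$.

The barycentric coordinates of $\mu$ with respect to $a(0),\dots,a(k)$ sum to one. Hence some $k$ of the vectors $a(j)-\mu$ have a determinant of modulus at least $1/(k+1)$. Given all weights except the anchors, $\mathcal A^+$ is therefore fixed and $y^\star$ has bounded density. It follows that $\mathbb P(y^\star\in\mathcal B\setminus\mathcal A^+)\le Cn^ke^{-c\sqrt n}$. ∎

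## B. Proofs of main results

### B.1 Proofs for Section 2

**Proof of Theorem 2.2.**

**Step 1: the limit problem.** Write $\mathrm{cost}(B)=\mathbb E[Wc_B(Q(U))]$. The conditional laws of rules form a weakly compact convex subset of $L^2$. The cost and the admissibility constraints are linear and continuous. The functional $\mathsf H$ is concave and norm continuous, hence weakly upper semicontinuous. So $\Gamma(\tau)$ is attained whenever it is finite.

Let $B_0=j$ on $\{\ell_j<U\le\ell_{j+1}\}$. As in Lemma A.1, every admissible $B$ satisfies
$$\mathrm{cost}(B)-\mathrm{cost}(B_0)=\sum_m\mathbb E\Big[W\,|g_m(Q(U))-g_m(Q(\ell_m))|\,\big|\mathbf 1\{B<m\}-\mathbf 1\{B_0<m\}\big|\Big].$$
Thus $B_0$ is the unique minimizer for $\tau=0$. Since $\mathsf H(B_0)=0$, we get $\Gamma(\tau)>\Gamma(0)$ for $\tau>0$.

By the law of large numbers, the randomized predictor of Lemma A.1 gives $R^{\rm rand}-R(f^\star)\to\Gamma(0)$. It remains to study the minimum of $\sum_ip_ic_{b_i}(q_i)$ over $\delta$-fair labelings.

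**Step 2: upper bound.** Let $\tau<\tau^\star$ and $\gamma>\Gamma(\tau)$. Mix a minimizer with a small amount of an admissible rule having $\mathsf H>\tau$. This gives an admissible $B$ with $\mathsf H(B)>\tau$ and $\mathrm{cost}(B)<\gamma$.

Apply Proposition A.3 with $n=L$, $k=M$, $\mu=\boldsymbol\ell$, $t=0$, $\psi_j=c_j\circ Q$ and an exponent in $(\tau,\mathsf H(B))$. In probability, $\overline W/L\to1$ and $\max_i|u_i-i/L|\to0$. So w.h.p. there is a $\delta$-fair labeling of cost at most $\gamma+o(1)$.

**Step 3: lower bound.** Let $\gamma<\Gamma(\tau)$ be finite, where $\Gamma(\tau)=\infty$ if $\tau>\tau^\star$. By compactness, there is $\xi>0$ such that no rule satisfies all of
$$\|\mathbb E[Wa(B)]-\boldsymbol\ell\|\le\xi,\qquad\mathrm{cost}(B)\le\gamma+\xi,\qquad\mathsf H(B)\ge\tau-\xi.$$

Assign types to the points $(u_i,W_i)$ using a fixed grid of small equal rectangles. For a labeling $b$, let $B_b$ be the rule that, on each rectangle, draws from the empirical law of the labels of that type. W.h.p. the type frequencies are within $o(1)$ of their expectations. If the grid is fine enough, every $\delta$-fair $b$ of cost at most $\gamma$ then gives a rule satisfying the first two inequalities.

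The third inequality must fail. So for some $\mathcal P$ with $|\mathcal P|\ge2$, the empirical conditional entropy of $\mathcal P\circ b$ given the type is at most
$$h_{\mathcal P}=(|\mathcal P|-1)(\tau-\xi/2)/M.$$
The maps $[L]\to\mathcal P$ with this property form a $\mathcal G$-measurable family. Its size is at most $L^Ce^{Lh_{\mathcal P}}$, by the entropy bound on multinomial coefficients. By Lemma A.2, the probability that one of them comes from a $\delta$-fair labeling is at most
$$L^Ce^{Lh_{\mathcal P}}(CL^5\delta)^{|\mathcal P|-1}\to0.$$
This proves (i). Taking $\gamma=4A^2$, which bounds every cost, proves (ii). ∎

**Proof of Corollary 2.3.** The admissible rule independent of $(U,W)$ shows that $\tau^\star>0$, and the first claim follows from Theorem 2.2. The partition into singletons gives $\tau^\star\le\log(M+1)$.

For equal bins, take $B$ uniform and independent of $(U,W)$. By convexity, $x\log x\le(x-1)\frac{M+1}{M}\log(M+1)$ on $[1,M+1]$. Therefore
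$$H(\mathcal P(B))=\log(M+1)-\frac1{M+1}\sum_{G\in\mathcal P}|G|\log|G|\ \ge\ \frac{|\mathcal P|-1}M\log(M+1).\qquad∎$$

### B.2 Proof of Theorem 3.1

We use two standard facts. First, a sum of $n$ i.i.d. variables with bounded density and finite variance has density $O(n^{-1/2})$, by the local limit theorem (Petrov, 1975, Chapter VII). At least half of the coefficients in $\sum_i(\mathbf 1\{i\in I\}-\ell_m)W_i$ are equal. So for every fixed $I\subset[L]$,
$$\mathbb P\big(|p(I)-\ell_m|\le\delta\big)\le C\sqrt L\,\delta,\qquad p(I)=\sum_{i\in I}p_i.\tag{5}$$
Second, Chebyshev's inequality gives $\mathbb P(|i_m-\ell_mL|>\kappa\sqrt L)=O(\kappa^{-2})$.

**Part (i).** Choose $\delta$ with $N^{-1/2}\ll\delta\ll1/L$. For a monotone $\delta$-fair predictor, $\{f\le z_1\}=[i]$ with $|i-i_1|\le1$. By (5), such a set exists with probability $O(\kappa^{-2}+\kappa L\delta)$. Let $L\to\infty$ and then $\kappa\to\infty$.

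**Part (ii).** We first show that w.h.p. some $I$ with $[i_m-r]\subseteq I\subseteq[i_m+r]$ has $|p(I)-\ell_m|\le CL^{-3}$. For a fixed index $i$, consider the window $(i-r,i+r]$ of $n=2r$ items, and put
$$t_i=\ell_m\sum_{j\notin\rm window}W_j-\sum_{j\le i-r}W_j.$$
This variable is independent of the window and has density $O(L^{-1/2})$. If $i_m=i$, then
$$t_i+\ell_m\sum_{j\in\rm window}W_j=\sum_{i-r<j\le i}W_j+O(1).$$

Use Proposition A.3 with $k=1$, level $1/2$, a fair coin $B$, $\psi=0$, $\tau=1/2<\log2$ and $\mu=\ell_m$. Its precision is $e^{-r}\le L^{-2}$. On $\{i_m=i\}$ we have $|t_i|\le Cn$, and (4) holds outside an event of probability $O(e^{-cn})$ that depends only on the window.

Integrating over $t_i$, with $D=2$, the probability that $i_m=i$ and no suitable $I$ exists is $O(nL^{-1/2}n^{-2})$. Sum over $|i-\ell_mL|\le\kappa\sqrt L$ and let $L$, then $\kappa$, tend to infinity. This proves the claim.

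Since $N^{-1/2}\ll1/L$, the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality gives $|\hat\imath_m-i_m|\le1$ w.h.p. The set just found is then a candidate, and all candidates lie between $[i_m-r-2]$ and $[i_m+r+2]$. Bounding the initial segment and each remaining profile separately gives
$$\max_{\text{candidates }I}|\hat{\mathbb P}(X\in I)-p(I)|=O_{\mathbb P}\big(N^{-1/2}+r(LN)^{-1/2}\big)=O_{\mathbb P}(N^{-1/2}).$$
The sets $\hat I_m$ are nested w.h.p., so $\mathcal U(\hat f)=O_{\mathbb P}(N^{-1/2}+L^{-3})$. The pivots are independent of the $u_i$, so (3) gives $\mathcal E(\hat f)=O_{\mathbb P}(r^2/L^2)$. Both bounds are $O_{\mathbb P}(N^{-1/2})$.

**Part (iii).** If (1) holds, then $\mathcal U\le L^{-1.9}$ w.h.p. and $\mathcal E=o_{\mathbb P}(\log^2L/L^2)$. Uniform spacings are normalized exponential variables. By the strong law, w.h.p. $L|u_i-u_{i_1}|\ge|i-i_1|/2$ whenever $|i-i_1|\ge\sqrt{\log L}$. Then (3) gives, w.h.p.,
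$$\sum_{i\in D_1}|i-i_1|\le CL^2\mathcal E+2\log L\le\Big(\frac{\log L}{30}\Big)^2=:E.$$
The number of sets of integers whose absolute values sum to at most $E$ is at most
$$e^{\sqrt E}\prod_{j\in\mathbb Z}\big(1+e^{-|j|/\sqrt E}\big)\le2e^{3\sqrt E}=2L^{0.1}.$$
Allowing for all values of $i_1$, the set $\{f\le z_1\}$ belongs w.h.p. to a deterministic family of at most $2L^{1.1}$ sets. By (5), one of them meets $\ell_1$ within $L^{-1.9}$ only with probability $O(L^{-0.3})$. This is a contradiction. ∎

### B.3 Proofs for Section 4

**Proof of Theorem 4.1.**

**Step 1: local form of the cost.** Put $\bar M=M+1$, $n_0=L/\bar M$ and $\omega=Q'T'$. Define
$$x_i=\bar M(p_1+\dots+p_i)-\tfrac12,\qquad d_{i,m}=|x_i-m+\tfrac12|.$$
On this scale, bin $j$ is centered at $j$ and threshold $m$ lies at $m-\frac12$.

Since $n_0\ge L^\zeta/2$, the Bernstein and DKW inequalities with a union bound give the following w.h.p.

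- Uniformly in $i,i'$, both $n_0(x_{i'}-x_i)$ and $L(u_{i'}-u_i)$ equal $i'-i+o(n_0+|i'-i|)$.
- On every run of at least $\sqrt{n_0}$ consecutive profiles, the empirical CDF of the weights is uniformly within $o(1)$ of that of $W$.

All bins have diameter $O(1/M)$, so $g_m$ is $O(1/M)$-Lipschitz. Hence
$$\Delta_{i,m}:=\bar M^2|g_m(q_i)-g_m(q_{i_m})|\le C(1+d_{i,m}).$$

Call a closed interval $J\subset(0,1)$ *regular* if $Q\ne T$ throughout $J$. If $\ell_m\in J$, a neighborhood of $Q(\ell_m)$ of fixed size lies on one side of both bins $m-1$ and $m$. There $g_m$ is affine with slope $(2T'(\ell_m)+o(1))/\bar M$, because $K/M\to\infty$. Using also the monotonicity of $g_m$, uniformly over $\ell_m\in J$,
$$\Delta_{i,m}=2\omega(\ell_m)d_{i,m}+o(1)\ \text{ for bounded }d_{i,m},\qquad\Delta_{i,m}\ge c\,d_{i,m}\ \text{ for }d_{i,m}\ge1.\tag{6}$$
Finally, for real $x$ and integer $j$, telescoping gives
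$$\sum_{m:\ m-\frac12\text{ between }x\text{ and }j}2\,|x-m+\tfrac12|=(j-x)^2-\mathrm{dist}(x,\mathbb Z)^2=:\chi(j,x).\tag{7}$$

**Step 2: a rule for $k$ consecutive thresholds.** Fix $\xi>0$. We construct, for all large $k$, a rule $B$ on $\{0,\dots,k\}$ that is admissible for the levels $\ell'_m=(m-\frac12)/k$ and satisfies
$$\mathsf H(B)>\tau,\qquad\mathbb E[W\chi(B,kU)]\le\Phi(\tau)+2\xi.\tag{8}$$

Round $x$ to $j\in\mathbb Z$ with probability proportional to $e^{-\beta W(j-x)^2}\mathbf 1\{|j-x|\le r\}$. By (2) and Proposition 4.2, we can choose $\beta$ and an integer $r$ so that, at $x=V$, the conditional entropy is some $\tau_1>\tau$ and the cost is at most $\Phi(\tau)+\xi$.

Let $B_1$ be this rounding of $kU$, folded into $\{0,\dots,k\}$ by reflection at $0$ and $k$. By translation and reflection invariance, given $W$ it has mass $1/k$ at interior labels and $1/(2k)$ at the two ends. It is therefore admissible. Folding does not increase the cost.

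For $r<m<k-r$, folding affects neither $\{B_1=m\}$ nor $\{B_1\ge m\}$. Translation invariance and the chain rule then give
$$k\,H\big(\mathbf 1\{B_1=m\}\mid\min(B_1,m),U,W\big)=\tau_1.$$
Given $\mathcal P$, reveal the indicators of its classes in increasing order of their largest elements. At a class with largest element $m$, all earlier indicators are functions of $\min(B_1,m)$. Given this variable, the indicator of the class has the same entropy as $\mathbf 1\{B_1=m\}$. Hence
$$k\,H(\mathcal P(B_1)\mid U,W)\ge\tau_1(|\mathcal P|-1-e),$$
where $e\le2r+1$ counts the classes whose largest element lies in $[0,r]\cup[k-r,k-1]$.

We repair this loss with a second admissible rule $B_2$. Take an integer $r'>r$ and $k>2r'$. If $kU$ lies in $[0,r']$ or $[k-r',k]$, resample it uniformly in that interval. In all cases, round to the nearest integer. The cost of $B_2$ is at most $2r'^3/k$. If $e\ge1$, then $\mathcal P$ separates two labels in one of these intervals, so
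$$k\,H(\mathcal P(B_2)\mid U,W)\ge\tfrac12\log(2r').$$

Choose $\rho>0$ with $(1-\rho)\tau_1>\tau$, then $r'$ with $\frac\rho2\log(2r')\ge(2r+1)\tau_1$, and then $k$ with $2r'^3/k\le\xi$. By concavity of entropy, the mixture of $B_1$ and $B_2$ with weights $1-\rho$ and $\rho$ satisfies (8).

**Step 3: upper bound.** Split the thresholds into consecutive blocks of size $k$ or $k+1$. The two sizes are handled identically, so we write $k$.

A block $m_0+1,\dots,m_0+k$ assigns labels in $\{m_0,\dots,m_0+k\}$ to the profiles with $x_i\in(m_0,m_0+k]$. These profiles form a run of length $n=(1+o(1))kn_0$. Profiles with $x_i\le0$ receive label $0$, and those with $x_i>M$ receive label $M$.

The constraints of a block do not depend on the choices made in other blocks. After shifting labels by $m_0$, they have the form in Proposition A.3, with
$$\mu=(\ell_{m_0+1},\dots,\ell_{m_0+k}),\qquad t=\mu\sum_{i\notin\rm run}W_i-\mathbf 1\sum_{i\text{ before run}}W_i.$$
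For a fixed run, $t$ is independent of the weights in the run. Apply the proposition with the rule (8), an exponent in $(\tau,\mathsf H(B))$, $\gamma=\Phi(\tau)+3\xi$ and $D>3/\zeta$. A union bound over all blocks and all runs of length at least $n_0$ shows that, w.h.p., its conclusion holds whenever (4) does.

For the actual runs, Step 1 gives $t+n\mu=n\boldsymbol\ell'+o(n)$, so (4) holds. The resulting labeling is $\delta$-fair.

By (3), (6) and (7), a block whose levels lie in a fixed regular interval contributes at most
$$\frac nL\Big(\omega(\ell_{m_0})(\Phi(\tau)+3\xi)+o(1)\Big)$$
to $\bar M^2\mathcal E$. Any block contributes at most $Ck^2n/L$. Finitely many regular intervals cover all of $[0,1]$ except a set of measure at most $\xi/k^2$. Summing gives $\bar M^2\,\mathrm{Price}(\delta)\le\Phi(\tau)\int_0^1\omega+C\xi$ w.h.p.

**Step 4: lower bound.** Fix a regular interval $J$ and $0<\gamma<\Phi(\tau)$. Let $m_1,\dots,m_2$ be the indices with $\ell_m\in J$. Put $\omega_J=\min_J\omega$ and $\mathcal E_J=\sum_{m=m_1}^{m_2}\mathcal E_m$.

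The value $\mathcal E_J(b)$ depends only on the labeling $\bar b$ obtained by clipping $b$ to $[m_1-1,m_2]$. Clipping corresponds to a partition with $|\mathcal P|-1=(|J|+o(1))M$.

Use Lemma A.2 with $L^2$ intervals. Let $\tilde W_i$ be the left endpoint of the interval containing $W_i$. Compute $\tilde x_i=x_i+o(1)$ from these rounded weights. For small $\eta>0$ and large $r$, let $\phi(d)=2(d-\eta)_+$ if $d\le r$ and $\phi(d)=c_0d$ if $d>r$. Here $c_0>0$ is small and independent of $\eta$ and $r$. Define the $\mathcal G$-measurable costs
$$e_i(j)=\tilde W_i\sum_m\phi\big(|\tilde x_i-m+\tfrac12|\big),$$
where the sum runs over $m\in[m_1,m_2]$ with $m-\frac12$ between $\tilde x_i$ and $j$. By (3) and (6), w.h.p. every $b$ satisfies
$$\sum_ie_i(\bar b_i)\le\overline W\,\bar M^2\,\mathcal E_J(b)/\omega_J.\tag{9}$$

Let $\beta$ correspond to $\tau$ in (2). The number of $\bar b$ with $\sum_ie_i(\bar b_i)\le\gamma|J|L$ is at most
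$$\exp\Big(\beta\gamma|J|L+\sum_i\log Z_i\Big),\qquad Z_i=\sum_{j=m_1-1}^{m_2}e^{-\beta e_i(j)}.$$

If $\tilde x_i$ lies at distance $d>0$ from $[m_1-1,m_2]$, then $\log Z_i\le Ce^{-cd}$. These profiles contribute $O(n_0)=o(L)$ in total.

For the other $(|J|+o(1))L$ profiles, bound $Z_i$ above by letting $j$ and $m$ range over $\mathbb Z$. The logarithm of this bound is a bounded, almost everywhere continuous function of $(\tilde x_i\bmod1,\tilde W_i)$. By Step 1, the empirical law of these pairs converges to that of $(V\bmod1,W)$. By (7) and dominated convergence, the limiting average tends to $\Lambda(\beta)$ as $\eta\to0$ and $r\to\infty$.

Now $\beta\gamma+\Lambda(\beta)<\beta\Phi(\tau)+\Lambda(\beta)=\tau$. For suitable $\eta$ and $r$, the family therefore has w.h.p. at most $e^{\tau'|J|L}$ members, with $\tau'<\tau$. Since $M\log L=o(L)$, Lemma A.2 gives each member conditional probability at most $e^{-(\tau-o(1))|J|L}$ of coming from a $\delta$-fair labeling.

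So w.h.p. no member does. By (9), every $\delta$-fair $b$ then has
$$\bar M^2\mathcal E_J(b)\ge(1-o(1))\,\gamma\,|J|\,\omega_J.$$
Sum over finitely many disjoint regular intervals with $\sum_J|J|\omega_J$ close to $\int_0^1\omega$, and let $\gamma\uparrow\Phi(\tau)$. ∎

**Proof of Proposition 4.2.** The function $\Lambda$ is smooth, and $\Lambda''>0$ because it is an expected variance. Both expressions in (2) are therefore continuous and strictly decreasing in $\beta$.

As $\beta\to\infty$, all terms except $j=0$ and $j=\operatorname{sign}V$ have $j^2-2jV\ge1$. Since $1-2|V|$ is uniform on $[0,1]$,
$$\Lambda(\beta)=\mathbb E\log\big(1+e^{-\beta W(1-2|V|)}\big)+O(e^{-c\beta})\sim\frac{\alpha}{\beta},\qquad\alpha=\frac{\pi^2}{12}\,\mathbb E[1/W].$$
Convexity gives $-\Lambda'(\beta)\sim\alpha/\beta^2$. Hence $\tau\sim2\alpha/\beta\to0$ and $\Phi(\tau)\sim\tau^2/(4\alpha)$.

As $\beta\to0$, comparison of the sum with a Gaussian integral gives
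$$\Lambda(\beta)=\tfrac12\log(\pi/\beta)-\tfrac12\mathbb E\log W+o(1).$$
Convexity gives $-\Lambda'(\beta)\sim1/(2\beta)$. Hence $\tau=\frac12\log(\pi e/\beta)-\frac12\mathbb E\log W+o(1)\to\infty$. Eliminating $\beta$ gives the second equivalent. The two limits also show that $\tau$ ranges over all of $(0,\infty)$. ∎
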